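\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\W}{\mathbb W}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\stm}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\prf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\par\medskip}
\begin{document}

\title{Edge Universality Classes of Dissimilar Vicious Walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ Brownian particles on a line that start from the origin and are conditioned not to meet until time $T$. Their diffusion constants $1/m_1,\dots,1/m_N$, counted from the leading particle, are arbitrary apart from fixed positive upper and lower bounds. Assuming that each $m_j$ has a limit as $N\to\infty$, we prove that the leading particles, suitably centered, converge to a limit process on the spatial scale $N^{-1/6}$ in the time window $T-t=O(N^{-1/3})$. Before this window they converge to a different, stationary process. We compute the right tails of both limits. They determine the whole sequence $(m_j)$, and their decay constants differ by a factor of exactly two. Consequently the leading particles have jointly the edge statistics of the Gaussian Orthogonal Ensemble at $t=T$, or of the Gaussian Unitary Ensemble before the window, if and only if $m_j/m_1\to1$ for every fixed $j$. The convergence proof uses no exact formula for the correlations.
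\end{abstract}
\pacs{05.40.-a, 05.50.+q, 02.50.Ey}
\maketitle

Fisher's vicious walkers are particles that diffuse on a line and are forbidden to meet~\cite{Fisher}. When the walkers are identical, a determinant ties them to random matrices. Suppose that $N$ identical Brownian walkers leave the origin and avoid each other until time $T$. Katori and Tanemura showed that their positions pass from the Gaussian Unitary Ensemble (GUE) to the Gaussian Orthogonal Ensemble (GOE)~\cite{KT}. Nagao, Katori and Tanemura expressed all multitime correlations as quaternion determinants. Using Ref.~\cite{FNH}, they found that at the edge of the cloud the whole transition takes place in the window $T-t=O(N^{-1/3})$~\cite{NKT}.

Much has since been learned about the robustness of such edge statistics. The GUE edge appears for Brownian bridges with general regular boundary data~\cite{Huang}, and for a slowly growing number of ordered random walks with a common step law~\cite{DFW}. The corresponding line ensemble is characterized by its Gibbs property and its parabolic shape~\cite{AH}. Half-space line ensembles have been constructed~\cite{DY}, and the universality of the GOE--GUE crossover has been studied for matrix models~\cite{MPU}. In all these works the particles have a common diffusion constant. For dissimilar walkers the reflection principle fails and the determinant is lost. Fisher and Gelfand solved the case $N=3$~\cite{FG}, and Cardy and Katori expanded the survival exponent around two dimensions~\cite{CK}. To our knowledge, even the order of the edge fluctuations for large $N$ has not been determined.

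Which features of the transition are due to the nonintersection constraint, and which to the walkers being identical? In this Letter we answer this question at the edge, for diffusion constants $1/m_j$ confined to a fixed compact subinterval of $(0,\infty)$. The scales $N^{-1/6}$ and $N^{-1/3}$, the existence of a scaling limit when each $m_j$ converges, and the discontinuity of the transition hold in general (Theorem~1). The limit laws are not universal. The $k$-th walker has a right tail with logarithm
\[
-\tfrac{4\sqrt2}{3}(m_1+\dots+m_k)\,y^{3/2}\quad\text{before the window},\qquad
-\tfrac{2\sqrt2}{3}(m_1+\dots+m_k)\,y^{3/2}\quad\text{inside it},
\]
to leading order (Theorem~2). Thus every sequence $(m_j)$ has its own pair of classes. This gives a necessary and sufficient condition for GUE and GOE to appear (Corollary~3).

The proof couples two systems through a Langevin dynamics, as Funaki and Spohn did for interfaces~\cite{FS}, and represents their difference by a random walk in the manner of Helffer and Sj\"ostrand~\cite{HS}. Monotone couplings of nonintersecting paths are familiar from Ref.~\cite{CH}. We compare the centers of mass of the $k$ leading walkers, rather than individual paths. This order is dual to the gap monotonicity of Aggarwal and Huang~\cite{AH}, and its advantage is that centers of mass move slowly. We also use a convexity property analogous to the Griffiths--Hurst--Sherman inequality~\cite{EMN}.

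Let the $j$-th walker be a Brownian motion of variance $t/m_j$, where the masses satisfy
\begin{equation}\label{mass}
0<m_-\le m_j\le m_+<\infty .
\end{equation}
The masses may depend on $N$, but $m_\pm$ may not. Positive constants $c,C,c_0,c_1$ depend only on $m_\pm$, and $N$ is assumed larger than such a constant. The walkers are confined to $\W=\{x_1>\dots>x_N\}$. We write
\[
r_j=x_j-x_{j+1},\quad M_k=\sum_{j\le k}m_j,\quad S_k=\sum_{j\le k}m_jx_j,\quad \bar x_k=\frac{S_k}{M_k},\quad
|x|^2=\sum_jm_jx_j^2,\quad \Delta=\sum_j\frac{\partial_j^2}{m_j}.
\]
Let $q_t$ be the transition density of the walkers killed on $\partial\W$. Up to a factor, there is a unique positive solution of $\Delta h=0$ in $\W$ that vanishes on $\partial\W$. It is homogeneous of some degree $p$ and invariant under common translations. Condition the walkers to survive until $T$, and let their starting points tend to the origin. The resulting process $X(t)$ has, at times $0<t_1<\dots<t_n=T$, a density proportional to~\cite{BS,Garbit}
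\begin{equation}\label{fdd}
h(x^1)\,e^{-|x^1|^2/2t_1}\prod_{i=1}^{n-1}q_{t_{i+1}-t_i}(x^i,x^{i+1}).
\end{equation}
We take (\ref{fdd}) as the definition of the model. For $m_j\equiv1$, $h$ is the Vandermonde determinant and this is the model of Ref.~\cite{NKT}.

We first map the model to a harmonic trap. For $\omega>0$ and $s\ge0$ put
\begin{equation}\label{lens}
x(s)=\frac{X(t)}{\sqrt\omega\,c(t)},\qquad t=T(1-\tanh\omega s),\qquad c(t)=\sqrt{t(2T-t)/T}.
\end{equation}
The free end $t=T$ is now $s=0$. Let $H=-\frac12\Delta+\frac12\omega^2|x|^2$ with Dirichlet conditions on $\W$. Its normalized ground state is $\psi\propto he^{-\omega|x|^2/2}$, with an energy that we call $E$. For $\omega=1$ and $s>s'$, the time change between Brownian and Ornstein--Uhlenbeck motion, which preserves cones, gives
\[
q_{t'-t}\big(c(t)x,c(t')x'\big)\propto e^{|x|^2\tanh(s)/2}\;e^{-(s-s')H}(x,x')\;e^{-|x'|^2\tanh(s')/2}.
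\]
Since $c(t)^2/t=1+\tanh s$, the Gaussian factors in (\ref{fdd}) telescope. By scaling, for every $\omega$ the process $x(s)$ is the diffusion with generator $L=-\psi^{-1}(H-E)\psi$ and initial density proportional to $\psi$. We call it the {\it free} process. The same diffusion started from $\psi^2$ is the {\it stationary} process. For either process, the dilated process $\theta x(s/\theta^2)$ is the one with frequency $\omega/\theta^2$.

We write $P_s=e^{sL}$, denote averages under $\psi^2$ by $\av{\cdot}$, and set
\[
z_j=\av{x_j},\qquad \bar z_k=\av{\bar x_k},\qquad Y_k=LS_k=\sum_{j\le k}\partial_j\log\psi,\qquad
Q_k=\sum_{j\le k}\av{(\partial_j\log\psi)^2}.
\]
The center of mass is a centered Gaussian in both processes. Let $a_N>0$ be the mean of $x_1$ under the density proportional to $h^2e^{-|x|^2}$. Unless stated otherwise, we choose
\begin{equation}\label{omega}
\omega=a_N^{-2/3},\qquad\text{so that}\qquad\omega^2z_1=1 .
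\end{equation}
The trap then acts on the leading walkers as a gravitational field of unit strength.

Three standard facts will be used repeatedly. First, multiplying a Gaussian density by a log-concave function does not increase the centered $L^q$ norms, $q\ge1$, of linear forms. This is the Brascamp--Lieb inequality~\cite{BL}. Second, marginals of log-concave laws are log-concave~\cite{BL}, and the standard deviation of a nonnegative log-concave variable is at most its mean. Third, let $d$ be the distance to $\partial\W$. Hardy's inequality and Gaussian decay give $\psi/d\in L^1\cap L^2$. We integrate by parts using cutoffs $\chi\in C_c^\infty(\W)$ with $0\le\chi\le1$ and $|\nabla\chi|\le C_N/d$ that equal one on larger and larger compact sets. Then $\psi\nabla\chi\to0$ in $L^1\cap L^2$.

To keep the couplings finite dimensional, we put $s$ on the grid $\eta\mathbb Z\cap[0,R]$. On paths with values in $\W$, consider the weight
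\begin{equation}\label{grid}
\exp\Big\{-\sum_s\frac{|x(s+\eta)-x(s)|^2}{2\eta}-\eta\sum_s\Big[\frac{\omega^2}2|x(s)|^2+\sum_{j<N}\frac{\kappa}{r_j(s)}\Big]\Big\}.
\end{equation}
We may also fix $x(0)$, or multiply by $\psi(x(0))$, or multiply by a tilt $e^{\lambda S_k(s_0)}$. The {\it grid limit} means $\kappa\to0$, then $\eta\to0$, then $R\to\infty$, at fixed $N$. The first two limits give a Gaussian process conditioned on an open convex set of paths, with the chosen extra factor. The third is governed by $e^{-R(H-E)}1\to\psi\int\psi$. Hence (\ref{grid}) converges to the free process. Its three variants converge to the diffusion started from $x(0)$, the stationary process, and the tilted free process. Moments converge locally uniformly in $s$. By the spectral gap of $H$ and domination by the Mehler kernel, they also stay bounded uniformly in $s$, by constants that may depend on $N$.

Each grid measure is the reversible law of a Langevin dynamics in an auxiliary time $u$, in which we give $x_j(s)$ the mobility $1/(\eta m_j)$. We always run this dynamics in equilibrium. It does not reach $\partial\W$, because the square root of the density belongs to $H_0^1$~\cite{FOT}. Adding the equations of the first $j$ walkers with weights $m_i$ gives
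\begin{equation}\label{langevin}
dS_j=\Big[\partial_\eta^2S_j-\omega^2S_j+\frac{\kappa}{r_j^{2}}\Big]du+\sum_{i\le j}\sqrt{2m_i/\eta}\;d\xi_{i,s}.
\end{equation}
Here $\partial_\eta^2$ is the Neumann Laplacian of the grid, the $\xi_{i,s}$ are independent Brownian motions, and the $\kappa$ term is absent for $j=N$. The factor $\psi(x(0))$ adds $\eta^{-1}1_{s=0}Y_j$ to the drift, and the tilt adds $\eta^{-1}1_{s=s_0}\lambda M_{j\wedge k}$. With $S_0=0$ we have
\[
r_j=-\D S_j,\qquad \D S_j:=\frac{S_{j+1}-S_j}{m_{j+1}}-\frac{S_j-S_{j-1}}{m_j}.
\]
For two configurations, therefore,
\begin{equation}\label{lin}
\kappa r_j^{-2}-\kappa r_j'^{-2}=\alpha_j\,\D(S-S')_j\qquad\text{with }\alpha_j\ge0 .
\end{equation}
The operator $\D$ generates a birth and death chain on the labels, and $\D M=0$.

\stm{Lemma 1}{(a) The functions $P_sS_k$ and $Y_k$ are convex on $\W$. Moreover $c_{ij}:=\partial_i\partial_j\log h\ge0$ for $i\ne j$, the function $h$ is log-concave, and $Y_k\ge-\omega S_k$.

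(b) The functions $s\mapsto P_sS_k(x)$ and $s\mapsto\E S_k(s)$ satisfy $F''\le\omega^2F$ as distributions on $(0,\infty)$.

(c) For the free process, $\E\bar x_k(s)$ is nonincreasing in $s$ and tends to $\bar z_k$.}

\prf (a) Run the dynamics with the same noise and with $x(0)$ fixed at $x$, $x'$ and $(x+x')/2$. Call the solutions $S,S',S''$. By (\ref{lin}) and the convexity of $r^{-2}$, the difference $U=S''-(S+S')/2$ satisfies $\partial_uU\le\partial_\eta^2U+\alpha\D U-\omega^2U$, with $\alpha\ge0$ and $\alpha_N=0$. It vanishes at $s=0$. By the maximum principle, $\max U_+$ decays like $e^{-\omega^2u}$. Taking means and the grid limit shows that $P_sS_k$ is convex.

In the original coordinates, the drift of $x_j(s)$ is nondecreasing in all other coordinates, and the repulsion is translation invariant. The same argument thus shows that $P_sx_j$ is nondecreasing in every coordinate and Lipschitz.

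Now $(P_sS_k-S_k)/s\to Y_k$ in $L^2(\psi^2)$ as $s\to0$. These functions are convex, so the convergence is locally uniform. It follows that $Y_k$ is convex and that $\partial_j\log\psi$ is nondecreasing in $x_i$ for $i\neq j$. By translation invariance the rows of $\nabla^2\log h$ sum to zero, so this matrix is negative semidefinite. Homogeneity gives $\partial_i\log h=\sum_{j\ne i}c_{ij}(x_i-x_j)$. Hence $Y_k+\omega S_k=\sum_{i\le k<j}c_{ij}(x_i-x_j)\ge0$.

(b) In equilibrium the drift in (\ref{langevin}) has mean zero. Drop the positive $\kappa$ term and take the grid limit.

(c) For $s>0$ the function $F=P_sS_k$ is smooth, convex and Lipschitz. The derivative of $\E S_k(s)$ is a positive multiple of $\int\psi LF$. With a cutoff $\chi$,
\[
\int\chi\psi LF=-\frac12\int\chi\psi\,\Delta F-\int\psi\sum_jm_j^{-1}\partial_j\chi\,\partial_jF .
\]
The first term is nonpositive and the second tends to zero. The limit as $s\to\infty$ follows from the spectral gap.\eop

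We next estimate the density near the edge of the stationary process. With $x_j$ and $x_{j+l}$ fixed, the $l-1$ walkers between them lie in a simplex. Its lowest Euclidean Dirichlet eigenvalue is $\pi^2\sum_{i<l}i^2/(x_j-x_{j+l})^2$. Therefore
\begin{equation}\label{spread}
\av{(x_j-x_{j+l})^{-2}}\le Cl^{-3}Q_{j+l},\qquad l\ge2 .
\end{equation}

\stm{Lemma 2}{We have $c\sqrt N\le a_N\le C\sqrt N$, so that $\omega\asymp N^{-1/3}$. For $n\le c_0N$,
\[
z_1-z_n\le Cn^{2/3},\qquad Q_n\le Cn^{5/3}.
\]}

\prf In this proof take $\omega=N^{-1/3}$. Confining the walkers to consecutive cells of length $N^{-1/3}$ gives $E\le CN^{5/3}$. Thus $Q_N\le CN^{5/3}$ and $\sum z_j^2\le CN^{7/3}$. Applying (\ref{spread}) and Jensen's inequality to the middle third of the walkers gives $\sum|z_j|\ge cN^{5/3}$. Since $\sum m_jz_j=0$, also $\sum(z_j)_+\ge cN^{5/3}$. The Cauchy--Schwarz inequality then gives $z_j\ge cN^{2/3}$ for $j\le2c_0N$, with a suitable $c_0$.

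Let $n\le c_0N$. Take as a trial function the square root of the marginal density of $x_{n+1},\dots,x_N$, multiplied by $\prod_{j\le n}\phi_j(x_j-x_{n+1})$. The $\phi_j$ are normalized sine arches on consecutive cells of length $n^{-1/3}$ in $[0,n^{2/3}]$, in the order required by $\W$. Taking a marginal does not increase the kinetic energy of the remaining variables. The arches add at most $Cn^{5/3}$ to the kinetic energy, since $\int\phi_j\phi_j'=0$ removes all cross terms. Put $g=\omega^2z_{n+1}\ge c$. The minimality of $\psi$ gives
\[
cQ_n+\omega^2\sum_{j\le n}m_j\av{x_j^2-x_{n+1}^2}\le Cgn^{5/3}.
\]
The standard deviation of $x_{n+1}$ is at most $CN^{1/6}$, and that of $x_j-x_{n+1}$ is at most its mean. Hence
\[
\av{x_j^2-x_{n+1}^2}\ge2\av{x_{n+1}(x_j-x_{n+1})}\ge z_{n+1}(z_j-z_{n+1}).
\]
We obtain $Q_n\le Cgn^{5/3}$ and $\bar z_n-z_{n+1}\le Cn^{2/3}$. Then $\bar z_n-\bar z_{n+1}=m_{n+1}(\bar z_n-z_{n+1})/M_{n+1}\le Cn^{-1/3}$, and summation gives $z_1-z_{n+1}\le Cn^{2/3}$. With $n=\lfloor c_0N\rfloor$ and the bound on $\sum z_j^2$, this yields $z_1\asymp N^{2/3}$, and so $g\le C$. Finally $a_N=\sqrt\omega\,z_1\asymp\sqrt N$. Returning to (\ref{omega}) changes lengths by a bounded factor.\eop

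Fix $c_1\le c_0/6$ so small that, for $K\le c_1N$,
\begin{equation}\label{gK}
g_K:=\omega^2\bar z_K\ge1-C(K/N)^{2/3}\ge\tfrac12 .
\end{equation}

In (\ref{langevin}), the free and stationary processes differ only through the force $Y_j$ at $s=0$. We shall need its negative part to be smaller than $j^{2/3}$ by a power of $j$.

\stm{Lemma 3}{Let $Y_n^*=\max_{j\le n}(Y_j)_-$. For $n\le2c_1N$ we have $\av{(Y_n^*)^4}^{1/4}\le Cn^{5/8}\log(2n)$.}

\prf Let $\|\cdot\|$ be the norm of $L^2(\psi^2)$ and $\mathcal E$ the Dirichlet form of $L$. For a vector field $v$ put $\|v\|^2=\av{|v|^2}$ and $\delta v=-\sum_i(\partial_iv_i+2v_i\partial_i\log\psi)$. If $v$ and $\delta v$ are square integrable, then $\av{\sum_iv_i\partial_iG}=\av{G\,\delta v}$ for all $G$ in the domain of $\mathcal E$. Integration by parts also gives $\av{\partial_i\log\psi\,\partial_{i'}\log\psi}=-\av{c_{ii'}}/2\le0$ for $i\ne i'$. Hence $\|Y_k\|^2\le Q_k$.

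Fix $j\le n$, and put $l=\lceil n^{7/8}\rceil+1$ and $Z=x_j-x_{j+l}$. Define $v_i=Z$ for $i\le j$, $v_i=x_i-x_{j+l}$ for $j<i\le j+l$, and $v_i=0$ otherwise. The flow $\Phi_\epsilon(x)=x+(e^\epsilon-1)v(x)$ dilates $l$ gaps and preserves $\W$. Let $e(\epsilon)$ be the expectation of $H-E$ in the normalized state $\psi_\epsilon=e^{\epsilon l/2}\psi\circ\Phi_\epsilon$.

Change variables by $\Phi_\epsilon$. In the kinetic energy, $\partial_i\log\psi$ is multiplied by $e^\epsilon$ for $j<i<j+l$. It is shifted by $(e^\epsilon-1)Y_j$ for $i=j$ and by $-(e^\epsilon-1)Y_{j+l-1}$ for $i=j+l$, and it is otherwise unchanged. The potential energy becomes $\frac12\omega^2\av{|\Phi_{-\epsilon}x|^2}$. Thus $e$ is smooth, and $e(0)=e'(0)=0$. Lemma~2 gives $\av{Z^2}\le Cn^{4/3}$, so that
\[
\|v\|^2\le Cn^{7/3},\qquad e''(0)\le CQ_{3n}+C\omega^2n\av{|x_1|Z+Z^2}\le Cn^{5/3}.
\]
The functions $F_\epsilon=(\psi_\epsilon/\psi-1)/\epsilon$ tend to $-\delta v/2$ in norm, and $2\mathcal E(F_\epsilon,F_\epsilon)\to e''(0)$. Consequently
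\begin{equation}\label{dv}
\tfrac12\|\delta v\|^2=-\lim_{\epsilon\to0}\Big\langle\sum_iv_i\partial_iF_\epsilon\Big\rangle\le\|v\|\sqrt{e''(0)}\le Cn^2 .
\end{equation}

Let $w=v/(Z+n^{5/12})$ and $f_i=1_{i\le j}$. By (\ref{spread}) and (\ref{dv}),
\[
\|f-w\|^2\le C\big(l+n^{11/6}\av{Z^{-2}}\big)\le Cn^{7/8},\qquad
\|\delta w\|\le n^{-5/12}(\|\delta v\|+1)\le Cn^{7/12}.
\]
Put $\sigma=n^{-3/8}$, $V=P_\sigma S_j-S_j$ and $G=\int_0^\sigma P_sV\,ds$. The spectral theorem gives $\|G\|\le\sigma\|V\|$ and $\mathcal E(G,G)\le\sigma\|V\|^2$. Therefore
\[
\|V\|^2=-\mathcal E(S_j,G)=-\tfrac12\Big\langle\sum_if_i\partial_iG\Big\rangle
\le\big(\sqrt\sigma\,\|f-w\|+\sigma\|\delta w\|\big)\|V\|,
\]
and $\|V\|\le C\sigma n^{5/8}$. By Lemma~1(b), $\sigma Y_j\ge V-\omega^2\int_0^\sigma(\sigma-s)P_sS_j\,ds$. Since $\omega^2\av{|S_j|}\le Cn$ and $\av{Y_j}=0$, we get $\av{|Y_j|}=2\av{(Y_j)_-}\le Cn^{5/8}$.

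Finally, $Y_j$ is convex and $\psi^2$ is log-concave, so the distribution function of $Y_j$ is log-concave. It is at most $1/4$ at $-4\av{|Y_j|}$ and at least $3/4$ at $4\av{|Y_j|}$. Thus $(Y_j)_-$ has an exponential tail on the scale $n^{5/8}$, and a union bound over $j$ completes the proof.\eop

We now set up the comparison of two systems. Let $x(u,s)$ and $y(u,s)$, $-\Theta\le u\le0$, be two equilibrium evolutions with the same grid and the same $\kappa$. Suppose that they have the same masses and noises for the labels $j\le K$. The noise then cancels in $S^x_j-S^y_j$. After subtracting suitable terms, we shall obtain from (\ref{lin}) functions $W_j$ with $W_0=0$ and
\begin{equation}\label{sub}
\partial_uW_j\le\partial_\eta^2W_j+\alpha_j\D W_j-\mu W_j+f_j,\qquad0<j<K,
\end{equation}
where $\mu\ge0$ is constant.

Let $B_u$ be an independent random walk with generator $\partial_\eta^2$, started from $s$. Given $B$ and the two evolutions, let $J_u$ be the chain with generator $\alpha_j(-u,B_u)\D$, started from $i$. Let $\zeta$ be the minimum of $\Theta$ and the first time that $J\in\{0,K\}$. We write $\bE$ for the average over $(B,J)$ and $\E$ for the average over the evolutions. For each realization of the evolutions, Dynkin's formula gives
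\begin{equation}\label{rep}
W_i(0,s)\le\bE\Big[e^{-\mu\zeta}W_{J_\zeta}(-\zeta,B_\zeta)+\int_0^\zeta e^{-\mu u}f_{J_u}(-u,B_u)\,du\Big].
\end{equation}

No estimate of the rates $\alpha_j$ will be needed. Whatever they are, $M_{J_{u\wedge\zeta}}$ is a martingale given $B$ and the evolutions. So if $\Xi_u$ is determined by $B$ and the evolutions, and $\gamma>0$, then
\begin{align}
\bE\int_0^\zeta M_{J_u}|\Xi_u|\,du&\le M_i\,\bE\int_0^\Theta|\Xi_u|\,du,\label{R1}\\
\bE\Big[e^{-\mu\zeta}M_{J_\zeta}\Xi_\zeta-\gamma\int_0^\zeta e^{-\mu u}M_{J_u}du\Big]&\le M_i\,\bE\sup_{u\le\Theta}(\Xi_u-\gamma u)_+ .\label{R2}
\end{align}
For (\ref{R2}), replace $M_{J_u}$ by $M_{J_\zeta}$ and use $\int_0^\zeta e^{-\mu u}du\ge\zeta e^{-\mu\zeta}$.

We always take the grid limit at fixed $\Theta$, where the range of $B$ is tight. Moments in the grid model may therefore be replaced by their limits, and we omit the resulting errors, which vanish. A tilde denotes subtraction of the mean. Put
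\[
O=\bar x_K-\bar y_K,\qquad D_u=\tilde O(-u,B_u)-\tilde O(0,s),\qquad\Lambda_u=\eta^{-1}\int_0^u1_{B_{u'}=0}\,du' .
\]

\stm{Lemma 4}{(a) For $\gamma>0$ we have $\E\bE\sup_{u\le\Theta}(D_u-\gamma u)\le C\gamma^{-1/3}K^{-2/3}$.

(b) Let $y$ be the stationary process dilated by $\theta\ge1$, with boundary forces $Y^y_j$, and let $2\le K\le c_1N$. Then
\[
\E\bE\int_0^\zeta e^{-\mu u}\big[(Y^y_{J_u}(-u))_-\,d\Lambda_u-\gamma M_{J_u}du\big]\le C\gamma^{-1}K^{1/4}\log^3K .
\]}

\prf Suppose that $F_u\ge0$ is nondecreasing and $\|F_u\|_{L^4}\le au^\nu$ with $0<\nu\le1/2$. Put $u_0=(a/\gamma)^{1/(1-\nu)}$. Splitting at the times $2^lu_0$ gives
\begin{equation}\label{max}
\E\sup_u(F_u-\gamma u)\le\E F_{u_0}+\sum_{l\ge0}\frac{\E F^4_{2^{l+1}u_0}}{(\gamma2^lu_0)^3}\le C\gamma u_0 .
\end{equation}

(a) By the Brascamp--Lieb inequality, the centered increment of $\bar x_K$ between $s'$ and $s''$ has $L^q$ norm at most $C_q(|s'-s''|/K)^{1/2}$. To treat an increment in $u$, first average $\bar x_K$ over a window of length $\rho$ in $s$. This changes the centered variable by at most $C_q(\rho/K)^{1/2}$. By reversibility, the increment of the average between $u'$ and $u''$ is half the difference of a forward and a backward martingale~\cite{LZ}. Each is Gaussian, with variance at most $C|u'-u''|/(K\rho)$. Choose $\rho=|u'-u''|^{1/2}$, using a single grid point if $\rho<\eta$. The same applies to $y$, so
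\[
\|\tilde O(u',s')-\tilde O(u'',s'')\|_{L^q}\le C_qK^{-1/2}\big(|s'-s''|^{1/2}+|u'-u''|^{1/4}\big).
\]
By Kolmogorov's criterion, the oscillation of $\tilde O$ on a box with sides $\rho^2$ and $2\rho$ has $L^4$ norm at most $C(\rho/K)^{1/2}$. The walk $B$ is independent of $\tilde O$, and $\bE\max_{u'\le u}|B_{u'}-s|^2\le Cu$. Hence $\sup_{u'\le u}|D_{u'}|$ has $L^4$ norm at most $CK^{-1/2}u^{1/4}$. Apply (\ref{max}).

(b) Let $n$ range over $1,2,4,\dots$ below $2K$, and let $Y_n^*$ now refer to $y$. Dilation by $\theta\ge1$ only decreases it. For $j<K$,
\[
(Y_j^y)_-\le C\sum_nM_{j\wedge n}\frac{Y_n^*}{n},\qquad\gamma M_j\ge\gamma'\sum_nM_{j\wedge n},\qquad\gamma'=\frac{c\gamma}{\log K}.
\]
Given $B$ and the evolutions, $M_{J\wedge n}$ is a supermartingale. So the conditional mean of $e^{-\mu u}M_{J_u\wedge n}1_{u<\zeta}$ is nonincreasing in $u$ and at most $M_n$. After integration by parts in $u$, the contribution of $n$ is at most
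\[
M_n\,\E\bE\sup_u\Big(\frac Cn\int_0^uY_n^*(-u')\,d\Lambda_{u'}-\gamma'u\Big).
\]
From any starting point, the probability that $B_u=0$ is at most $C\eta u^{-1/2}$, and so $\|\Lambda_u\|_{L^4}\le C\sqrt u$. By Minkowski's inequality, Lemma~3 and (\ref{max}), the contribution is at most $Cn^{1/4}\log^2(2n)/\gamma'$. Sum over $n$.\eop

The first application compares the free process with a dilated stationary process. The latter feels a weaker gravitational field, and the difference pays for all errors. Tilt the free process by $e^{\lambda S_k(s_0)}$, with $\lambda\ge0$ and $s_0\ge0$, and define
\[
e_j=\sup_{s\ge0}\E_\lambda\bar x_j(s)-\bar z_j .
\]
Letting $s\to\infty$ shows that $e_j\ge0$.

\stm{Lemma 5}{Let $1\le i<K\le c_1N$ and $\theta>1$. Let $\gamma,\gamma_1>0$ satisfy $\gamma_1+3\gamma\le(1-\theta^{-3})g_K$. Then
\begin{equation}\label{step}
e_i\le e_K+\frac{M_{i\wedge k}}{M_i}\frac{\lambda^2}{2\gamma_1}
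+C\Big[(\theta-1)K^{2/3}+\frac1{\gamma^{1/3}K^{2/3}}+\frac{\theta^2}{\gamma K}+\frac{K^{1/4}\log^3K}{\gamma i}\Big].
\end{equation}
If $s_0>\lambda/\gamma_1$, the denominator $2\gamma_1$ may be replaced by $8\gamma_1$.}

\prf The function $\Psi_a(s)=\frac a2(\frac\lambda{2a}-|s|)_+^2$ satisfies $\Psi_a''\le a-\lambda\delta_0$. Put $\Psi(s)=\Psi_{\gamma_1/2}(s-s_0)+\Psi_{\gamma_1/2}(s+s_0+\eta)$, with $s_0$ on the grid. Then
\[
\partial_\eta^2\Psi+\lambda\eta^{-1}1_{s=s_0}\le\gamma_1,\qquad0\le\Psi\le\frac{\lambda^2}{2\gamma_1}.
\]
If $s_0>\lambda/\gamma_1$, take instead $\Psi=\Psi_{\gamma_1}(\cdot-s_0)$, which is at most $\lambda^2/(8\gamma_1)$.

Let $x$ be the tilted free process and $y$ the stationary process dilated by $\theta$. Fix the starting point $s$ of $B$, and put
\[
b=e_K+(1-\theta)\bar z_K+\tilde O(0,s),\qquad W_j=S_j^x-S_j^y-bM_j-M_{j\wedge k}\Psi .
\]
The constant $b$ is random, which is allowed because (\ref{rep}) holds for each realization. The difference of the trap forces is $-\omega^2(S_j^x-S_j^y)-\omega^2(1-\theta^{-4})S_j^y$. For $j\le K$ we have $S_j^y\ge M_j\bar y_K$, and $\E\bar y_K=\theta\bar z_K$. Also $\D M_{\cdot\wedge k}\le0$. Hence (\ref{sub}) holds with $\mu=\omega^2$ and
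\[
f_j=M_j(\omega^2\Xi-3\gamma)+\eta^{-1}1_{\{0\}}(Y_j^y)_-,\qquad\Xi=|\tilde O(0,s)|+|\bar y_K-\E\bar y_K|,
\]
where $1_{\{0\}}$ is the indicator of the grid point $0$.

If $J_\zeta\in\{0,K\}$, the choice of $b$ gives $W_{J_\zeta}\le M_{J_\zeta}D_\zeta$. Otherwise $\zeta=\Theta$, and using the same bound costs an error of mean $O(e^{-\omega^2\Theta})$ in (\ref{rep}). We divide the term $-3\gamma M_j$ into three equal parts. The first is combined with the exit value through (\ref{R2}) and Lemma~4(a). The second is combined with the boundary force through Lemma~4(b). For the third, note that $(\omega^2\Xi-\gamma)_+\le\omega^4\Xi^2/\gamma$, and that $\E\Xi^2\le C\theta^2/(\omega K)$ by the Brascamp--Lieb inequality. By (\ref{R1}) its contribution is at most $CM_i\theta^2\omega/(\gamma K)$.

Let $\Theta\to\infty$. Then $\E W_i(0,s)/M_i$ is bounded by the last three terms of (\ref{step}). On the other hand, it equals
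\[
\E_\lambda\bar x_i(s)-\bar z_i-e_K-(\theta-1)(\bar z_i-\bar z_K)-\frac{M_{i\wedge k}}{M_i}\Psi(s).
\]
Since $\bar z_i-\bar z_K\le CK^{2/3}$, this proves (\ref{step}).\eop

Iterating this estimate from the macroscopic scale down to the edge gives rigidity.

\stm{Lemma 6}{For $k\le K\le c_1N/2$,
\begin{equation}\label{eK}
e_K\le C\big(K^{-1/30}+\lambda^2kK^{-3/10}\big).
\end{equation}
For both the free and the stationary process, all $k\le c_1N/2$ and all $s,s'\ge0$,
\begin{equation}\label{rigid}
\E|\bar x_k(s)-\bar z_k|\le Ck^{-1/30},\qquad|\E\bar x_k(s)-\E\bar x_k(s')|\le C|s-s'| .
\end{equation}}

\prf First let $\lambda=0$. By homogeneity, $\omega\E|x(0)|^2=p+N$ and $\omega\av{|x|^2}=p+N/2$. The Brascamp--Lieb inequality gives $\av{|x-z|^2}\le N/(2\omega)$. By Lemma~1(c), $M_je_j=\E S_j(0)-\av{S_j}\ge0$, and $e_N=0$. Summation by parts therefore yields
\[
2\sum_{j<N}(z_j-z_{j+1})M_je_j=2\sum_jm_jz_j\big(\E x_j(0)-z_j\big)\le|\E x(0)|^2-|z|^2\le\frac N\omega\le CN^{4/3}.
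\]
By (\ref{spread}), the differences $z_j-z_{j+1}$ with $c_1N/2\le j\le c_1N$ add up to at least $cN^{2/3}$. So some $K_0$ in this range has $e_{K_0}\le CN^{-1/3}$.

The derivative of $\E_\lambda\bar x_{K_0}(s)$ in $\lambda$ is a covariance. By the Brascamp--Lieb inequality it is at most $C\omega^{-1}\sqrt{k/K_0}\le C\sqrt k\,N^{-1/6}$. Since $\lambda\sqrt k\,N^{-1/6}\le N^{-1/30}+\lambda^2kN^{-3/10}$, the bound (\ref{eK}) holds at $K_0$.

For $K/2\le i<K$, apply Lemma~5 with $\theta=1+K^{-7/10}$ and $\gamma=\gamma_1=cK^{-7/10}$. It gives
\[
e_i\le e_K+C\big(K^{-1/30}+\lambda^2kK^{-3/10}\big).
\]
Summing this along the labels $K,2K,4K,\dots,K_0$ proves (\ref{eK}).

Take $K=k$ and $0\le\lambda\le k^{1/30}/M_k$, so that $e_k\le Ck^{-1/30}$. The $\lambda$ derivative of $\log\E e^{\lambda M_k(\bar x_k(s_0)-\bar z_k)}$ is at most $M_ke_k$. Hence $\E\exp[k^{1/30}(\bar x_k(s_0)-\bar z_k)]\le C$. This bounds the mean of the positive part of $\bar x_k(s_0)-\bar z_k$. By Lemma~1(c) the negative part has no larger mean. The stationary case follows by letting $s_0\to\infty$.

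Finally, $F(s)=\E\bar x_k(s)$ is nonincreasing and varies by at most $C$. It satisfies $F''\le C$ by Lemma~1(b). Thus $0\ge F'(s)\ge F(s+1)-F(s)-C\ge-2C$.\eop

For $k=1$, (\ref{rigid}) already says that the leader fluctuates by $O(1)$ in the present units. We therefore define the edge process by
\begin{equation}\label{scaling}
\A^N_j(s)=x_j(s)-z_1=a_N^{1/3}\Big(\frac{X_j(t)}{c(t)}-a_N\Big),\qquad t=T\big(1-\tanh(a_N^{-2/3}s)\big).
\end{equation}
Since $a_N\asymp\sqrt N$, space is measured in units of order $N^{-1/6}$, and $T-t$ in units of order $N^{-1/3}$. Let $\B^N$ be defined in the same way from the stationary process. A bar again denotes the center of mass of the leading walkers. The second application of (\ref{rep}) shows that the edge forgets both the distant walkers and the distant free end.

\stm{Lemma 7}{Let $C\le n\le N$, $i\le n^{1/6}/2$ and $s\ge0$.

(a) Let $\A'$ be the edge process of a second system of $N'\ge n$ walkers that satisfies (\ref{mass}) and has the same first $n$ masses. There is a coupling, independent of $i$ and $s$, with
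\[
\E|\bar\A_i^N(s)-\bar\A_i'(s)|\le C(1+s)n^{-1/180}.
\]

(b) For every $s_*\ge\sqrt n$ there is such a coupling with $\E|\bar\A_i^N(s_*+s)-\bar\B^N_i(s)|\le C(1+s)n^{-1/180}$.}

\prf Put
\[
K=\lfloor n^{1/6}\rfloor,\qquad\theta=1+1/K,\qquad2\gamma=1-\theta^{-3},\qquad\Theta=K^3,\qquad\varepsilon=K^{-1/30}.
\]
Let $x$ be the free process of the first system. In case (a), let $y$ be the free process of the second system dilated by $\theta$. In case (b), let $y$ be the stationary process of the first system dilated by $\theta$. Primes refer to the system from which $y$ is obtained. Subtract $z_1$ from all coordinates of $x$ and $\theta z_1'$ from all coordinates of $y$, keeping the same letters. The coupling is a subsequential grid limit of the joint law of the two evolutions at $u=0$.

By (\ref{rigid}), $\E|O(s)-o|\le C\varepsilon$ for all $s$, where $o=(\bar z_K-z_1)-\theta(\bar z_K'-z_1')$. Put
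\[
b=\sup_{s'}\E O(s')+\tilde O(0,s),\qquad W_j=S_j^x-S_j^y-bM_j ,
\]
so that $\E|b-o|\le C\varepsilon$. By (\ref{omega}), inequality (\ref{sub}) holds with $\mu=0$ and
\[
f_j=-2\gamma M_j+M_j\big[\omega^2(|x_1|+|\bar x_K|)+\omega'^2(|y_1|+|\bar y_K|)\big].
\]
In case (b) the term $\eta^{-1}1_{\{0\}}(Y_j^y)_-$ must be added. Since $\bar x_j\le x_1$ and $\bar y_j\ge\bar y_K$, the exit value in (\ref{rep}) is at most
\[
M_{J_\zeta}\big[D_\zeta+1_{\zeta=\Theta}\,(x_1-\bar x_K)(-\Theta,B_\Theta)\big].
\]
By (\ref{rigid}), Lemma~2 and log-concavity, $\E(x_1-\bar x_K)^2\le CK^{4/3}$. The bracket in $f_j$ has mean at most $CK^{-4}K^{2/3}$. Hence (\ref{R1}), (\ref{R2}) and Lemma~4(a) give, in case (a),
\[
\frac{\E\,W_i(0,s)_+}{M_i}\le C\Big(\frac1{\gamma^{1/3}K^{2/3}}+\frac{K^{4/3}}{\gamma\Theta}+\Theta K^{-10/3}\Big)\le CK^{-1/3}.
\]
In case (b), the walk reaches $0$ by time $\Theta$ with probability at most $C\Theta/s^2$. By Lemma~3 the boundary force adds at most $CK\,\bE\Lambda_\Theta\le CK\Theta^{3/2}/s^2$, which is at most $CK^{-1/2}$ for $s\ge K^3$. We have shown that
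\begin{equation}\label{one}
\E\big(\bar x_i(s)-\bar y_i(s)-o\big)_+\le C\varepsilon
\end{equation}
for all $s$ in case (a), and for $s\ge K^3$ in case (b).

In case (a), take $i=1$ and $s\to\infty$ in (\ref{one}). Both means tend to zero, so $o\ge-C\varepsilon$. Exchanging the two systems replaces $o$ by $-o+O(K^{-1/3})$. Thus $|o|\le C\varepsilon$. The exchanged form of (\ref{one}) at time $s/\theta^2$ gives $\E\bar\A_i'(s/\theta^2)\le\theta\,\E\bar\A_i^N(s/\theta^4)+C\varepsilon$. With (\ref{rigid}) and Lemma~2, this implies
\[
\E\bar y_i(s)\le\E\bar x_i(s)+C(1+s)\varepsilon .
\]
Together with (\ref{one}), we get $\E|\bar x_i(s)-\bar y_i(s)|\le C(1+s)\varepsilon$.

In case (b), $|o|\le CK^{-1/3}$ by Lemma~2, and $\E\bar y_i\le\E\bar x_i$ by Lemma~1(c). Hence $\E|\bar x_i(s_*+s)-\bar y_i(s_*+s)|\le C\varepsilon$. The process $y(s_*+\cdot)$ is again a dilated stationary process.

It remains to undo the dilation. By (\ref{rigid}) and the Brascamp--Lieb bound on increments, this costs at most $C(K^{-1/3}+\sqrt{s/K}+s/K)$ in $L^1$.\eop

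We can now take the limit $N\to\infty$. Convergence of processes means convergence in law of every finite set of coordinates, locally uniformly in $s\ge0$.

\stm{Theorem 1}{Assume (\ref{mass}), and assume that for each $j$ the $j$-th mass tends to a limit $m_j$ as $N\to\infty$. Then there are a process $\A^m$ and a stationary process $\B^m$, whose laws depend only on $m=(m_1,m_2,\dots)$, such that

(i) $\A^N\to\A^m$;

(ii) $\A^N(s_N+\cdot)\to\B^m$ for every sequence $s_N\to\infty$, and $\B^N\to\B^m$;

(iii) $\A^m(s+\cdot)\to\B^m$ as $s\to\infty$.}

\prf Each $\A^N_j$ is a linear combination of $\bar\A^N_j$ and $\bar\A^N_{j-1}$, with coefficients bounded in $N$. By (\ref{rigid}) and Lemma~2, these are bounded in $L^1$ uniformly in $N$ and $s$. Their increments have $L^4$ norm at most $C(|s-s'|^{1/2}+|s-s'|)$. The same holds for $\B^N$. So all the families are tight. It suffices to fix finitely many labels and times and to use the bounded Lipschitz distance between their joint laws.

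Let $\A^{N,n}$ be the edge process of the $n$-walker system formed with the first $n$ masses of the $N$-th system. By Lemma~7(a), its distance from $\A^N$ is $O(n^{-1/180})$, uniformly in $N\ge n$. For fixed $n$, the quadratic form of $H$ depends analytically on the masses and has a fixed domain. Its ground state and semigroup are therefore continuous in the masses, and they obey uniform Gaussian bounds. Thus $\A^{N,n}$ converges as $N\to\infty$ to the edge process with masses $m_1,\dots,m_n$. It follows that $\A^N$ is a Cauchy sequence and that its limit depends only on $m$. This proves (i).

By Lemma~7(b), the distance between $\A^N(s_*+\cdot)$ and $\B^N$ is $O(n^{-1/180})$ whenever $N\ge n$ and $s_*\ge\sqrt n$. Taking $s_*=\sqrt n$ and using (i), we see that $\B^N$ is Cauchy. Call its limit $\B^m$. Taking $s_*=s_N$ gives (ii), and letting $N\to\infty$ at fixed $s_*$ gives (iii).\eop

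The limits are distinguished by their tails.

\stm{Theorem 2}{Let $m$ be any sequence satisfying (\ref{mass}), and let $M_k=m_1+\dots+m_k$. For every $k\ge1$ and every fixed $s_0\ge0$,
\begin{equation}\label{tails}
\lim_{y\to\infty}\frac{\log\mathbb P(\A^m_k(s_0)>y)}{y^{3/2}}=-\frac{2\sqrt2}3M_k,\qquad
\lim_{y\to\infty}\frac{\log\mathbb P(\B^m_k(0)>y)}{y^{3/2}}=-\frac{4\sqrt2}3M_k .
\end{equation}}

\prf Give the $N$-th system the masses $m_1,\dots,m_N$. We begin with the upper bounds. Fix $0<\gamma_1<1$, and choose $\theta$ and $\gamma$ with $\gamma_1+3\gamma<1-\theta^{-3}$. Let $\lambda_0>k$ and $K=\lceil\lambda_0\rceil$. By (\ref{gK}), Lemma~5 applies with $i=k$ for all large $N$. Together with (\ref{eK}), it gives
\[
e_k\le\frac{\lambda^2}{2\gamma_1}+C'\lambda_0^{17/10},\qquad0\le\lambda\le\lambda_0,
\]
where $C'$ depends only on $k,\theta,\gamma,m_\pm$. Integrate in $\lambda$ and use $\A^N_k\le\bar x_k-\bar z_k$. Then
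\[
\log\E e^{\lambda_0M_k\A_k^N(s_0)}\le M_k\Big(\frac{\lambda_0^3}{6\gamma_1}+C'\lambda_0^{27/10}\Big).
\]
By Fatou's lemma this also holds for $\A^m_k(s_0)$. The last statement of Lemma~5 and Theorem~1(ii) give it for $\B^m_k(0)$, with $24$ in place of $6$. Apply Markov's inequality with $\lambda_0=\sqrt{2y}$ and $\lambda_0=\sqrt{8y}$ respectively. Letting $y\to\infty$ and then $\gamma_1\to1$ proves the upper bounds.

For the lower bounds, add $\phi(s)=\frac12(\sqrt{2y}-|s-s_0|)_+^2$ to each of the first $k$ paths. This preserves the ordering. On an interval $[0,R]$ containing the support of $\phi$ in $[0,\infty)$, the free process is Brownian motion with Lebesgue initial measure, restricted to ordered paths and weighted by $e^{-\frac12\omega^2\int|x|^2}\psi(x(R))$. Choose $C_k$ so that the event $\Omega=\{\A_k^N(s_0)\ge-C_k\}$ has probability at least $1/2$ for all large $N$ and all $s_0$. The Cameron--Martin formula gives
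\[
\mathbb P\big(\A_k^N(s_0)\ge y-C_k\big)\ge\E\big[1_\Omega e^{-M_kI}\big],\qquad
I=\int_0^\infty\phi'\,d\bar\A_k^N+\int_0^\infty\Big[\phi+\tfrac12\phi'^2+\omega^2\phi\big(\bar\A^N_k+\tfrac12\phi\big)\Big]ds .
\]
After integration by parts, the first integral has $L^1$ norm $O(\sqrt y)$, uniformly in $N$ and $s_0$. The terms containing $\omega^2$ vanish in $L^1$ as $N\to\infty$. The remaining integral satisfies
\[
\int_0^\infty\big(\phi+\tfrac12\phi'^2\big)ds\le\min\Big\{\frac{2\sqrt2}3y^{3/2}+2s_0y,\ \frac{4\sqrt2}3y^{3/2}\Big\}.
\]
Apply Jensen's inequality conditionally on $\Omega$. Then let $N\to\infty$, with $s_0$ fixed for $\A^m$ and with $s_0\to\infty$ for $\B^m$. This gives the lower bounds.\eop

Two consequences deserve mention. The first concerns the transition. If $N^{1/3}(T-t_N)\to\infty$, then the corresponding time $s_N$ in (\ref{scaling}) tends to infinity. So the edge is described by $\B^m$ at all such times, and in particular at every fixed $0<t<T$. By (\ref{tails}), the law at $t=T$ is different. The discontinuity found in Ref.~\cite{NKT}, and the width of its window, thus persist for all masses covered by Theorem~1.

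The second concerns the random matrix classes. For $m_j\equiv1$, the densities $\psi$ and $\psi^2$ are those of GOE and GUE eigenvalues. Hence $\A^{\mathbf1}(0)$ and $\B^{\mathbf1}(0)$ are affine images of the GOE and GUE Airy point processes~\cite{TW}. In other units, $\A^{\mathbf1}$ is the edge limit whose correlations were computed in Refs.~\cite{FNH,NKT}. We say that the walkers have a {\it GOE edge} at the times $t_N$ if there are numbers $b_N$ and $d_N>0$ such that $\big((X_j(t_N)-b_N)/d_N\big)_{j\ge1}$ converges in law to the ordered GOE Airy points. A {\it GUE edge} is defined in the same way.

\stm{Corollary 3}{Let the masses $m_j^{(N)}$ satisfy (\ref{mass}), and let $0<t_N\le T$. Consider the condition
\begin{equation}\label{crit}
m_j^{(N)}/m_1^{(N)}\to1\qquad\text{for every fixed }j .
\end{equation}
If $N^{1/3}(T-t_N)\to0$, the walkers have a GOE edge if and only if (\ref{crit}) holds. If $N^{1/3}(T-t_N)\to\infty$, they have a GUE edge if and only if (\ref{crit}) holds. Under (\ref{crit}), with the unit of length chosen so that $m_1^{(N)}=1$, the whole process $\A^N$ converges to the crossover process $\A^{\mathbf1}$ of identical walkers.}

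\prf Rescale length so that $m_1^{(N)}=1$. Sufficiency and the last statement follow from Theorem~1. Conversely, suppose that there is a GOE edge, and take any subsequence along which all masses converge, to $m$ say. The first coordinates of $\A^m(0)$ and $\A^{\mathbf1}(0)$ are nondegenerate. By the convergence of types, these two sequences agree in law after one increasing affine map is applied to all coordinates. Such a map preserves the ratio of the $k$-th tail constant in (\ref{tails}) to the first. Hence $M_k/M_1=k$ for all $k$, and $m=\mathbf1$. By compactness, (\ref{crit}) follows. The GUE case is the same with $\B^m(0)$.\eop

In summary, nonintersecting Brownian walkers started from one point, with diffusion constants bounded above and below, have an edge scaling limit as soon as each diffusion constant converges. The scaling exponents, the discontinuous transition at the end time, and the factor two between the tail constants are the same for all such systems. The GUE and GOE laws themselves are more delicate. They tolerate arbitrary bounded disorder behind a growing number of identical leaders, but a single dissimilar walker of fixed rank destroys them. The centering $a_N$ is defined by an expectation and has not been evaluated, and the error exponents in Lemmas~3, 6 and~7 have not been optimized. We have not decided whether the law of the leader alone determines the masses. The bulk correlations, and lattice walks whose number grows with the number of steps, also lie outside the present work.

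\end{document}
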